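# Near Isometric Orthogonal Embeddings in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal projection of $r$ points is near isometric if it shortens none of their $\binom r2$ differences by much. Existing algorithms that optimize this distortion examine every pair. We show that this is unnecessary. For fixed $c>1$ and $\gamma>0$, we find a projection into $k+O(\log r)$ dimensions whose maximum distortion is at most $c$ times the optimum for $k$ dimensions. The running time grows with $r$ as $r^{1+1/c+\gamma}$. An exponent below $1+1/c$ would beat optimal hashing for the light bulb problem, and the Strong Exponential Time Hypothesis excludes a subquadratic fully polynomial approximation scheme. If the output may be any linear map, the optimal orthogonal distortion can be matched with $r^{1+\gamma}$ in place of $r^{1+1/c+\gamma}$.

**Keywords:** Near isometric embeddings · Lagrange duality · Subquadratic algorithms · Lipschitz constants

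## 1 Introduction

Many methods in data analysis begin by reducing the dimension of the data while keeping its pairwise distances. Given distinct points $u_1,\dots,u_r\in\mathbb R^d$, call the unit vectors $(u_i-u_j)/\|u_i-u_j\|$ their *secants*. The orthogonal projection $P$ onto a subspace $V$ has *distortion* at most $\epsilon$ if

$$1-\epsilon\le \frac{\|P(u_i-u_j)\|^2}{\|u_i-u_j\|^2}\le 1\qquad\text{for all } i\ne j. \tag{1}$$

Equivalently, $\operatorname{dist}(x,V)^2\le\epsilon$ for every secant $x$. Let $p_k^*$ be the least distortion of a $k$-dimensional subspace.

A Johnson–Lindenstrauss (JL) map [13] is fast and preserves all pairs. It uses $O(\epsilon^{-2}\log r)$ dimensions however simple the data are, and this is optimal in the worst case [16]. Principal Component Analysis (PCA) is fast and adapts to the data, but it can collapse individual pairs.

Hegde et al. [12] and Grant, Hegde and Indyk [9] used semidefinite programs to adapt to the data while controlling every pair. For orthogonal maps, [9] gives an $O(k)$ approximation and a bicriteria guarantee. Sheth, Garg and Dasgupta [19] sought a more scalable method through the Lagrange dual, and asked for an approximation bound independent of the data. All these methods process every secant. The largest experiment in [19] has $100{,}128$ secants, which corresponds to only $448$ points.

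Our contributions are as follows.

1. In Section 2, we obtain distortion $c\,p_k^*$ in $k+O(\log r)$ dimensions, for every dataset and all fixed $c>1$ and $\gamma>0$, in time
$$\tilde O\big(rdk+k\,r^{1+1/c+\gamma}+k^4\big).$$
The first term is the cost of applying a dense embedding to the data in the ordinary way. For $c=2$ the exponent of $r$ is essentially $3/2$.
2. We deduce that a linear map into $k+O(\log r)$ dimensions satisfying (1) with $\epsilon=p_k^*$ can be found in time $\tilde O(rdk+kr^{1+\gamma}+k^4)$.
3. Section 3 contains the main tool. It approximates the squared Lipschitz constant of a Euclidean map on $r$ points within a factor $c$, with exponent $1+1/c+\gamma$.
4. In Section 4, we prove conditional lower bounds. One of them meets the exponent $1+1/c$ exactly. They hold even if the output may have $\operatorname{poly}(k,\log r)$ dimensions.

Min–max subspace fitting has also been studied for an explicit list of vectors [20, 21], which here would have quadratic length. The closest route to subquadratic time in earlier work is to keep only the edges of a spanner of stretch $\sqrt c$. The construction of [11] has $r^{1+O(1/c)}$ edges for large $c$, but for $c<4$ a spanner may need every pair (Section 5). The spanners of [5] avoid this by adding vertices that have no Euclidean position, so their edges are not secants. Our search builds on the recentering and Gaussian filtering of data-dependent hashing [3, 4]. The new ingredients are a reflection that turns stretching into correlation, and a rule that makes progress whenever this correlation is too small.

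## 2 Duality without Listing the Secants

We assume that $1\le k\le\min(r,d)$ and $0<\epsilon\le1$, and that all distances lie in a known interval $[1,\Lambda]$ with $\ln(\Lambda/\epsilon)\le r$. The notation $\tilde O$ hides powers of $\log(r\Lambda/\epsilon)$, and constants may depend on $c$ and $\gamma$. We count real arithmetic operations. Gaussian samples and integer parts have unit cost, and eigendecompositions have cubic cost.

### 2.1 Smoothed Dual

The dual in [19] assigns weights $\lambda_x\ge0$ to the secants and forms $M=\sum_x\lambda_xxx^\top$. Its value is the sum of all but the top $k$ eigenvalues of $M$. This equals $\inf_{Y\in\mathcal F}\langle M,Y\rangle$, where

$$\mathcal F=\{Y:\ 0\prec Y\preceq I,\ \operatorname{tr}(I-Y)\le k\}.$$

We add a log-determinant term, as is done in metric learning [7]:

$$\Phi(M)=\min_{Y\in\mathcal F}\ \langle M,Y\rangle-\ln\det Y. \tag{Smoothed Dual}$$

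Let $M\succeq0$ have eigenvalues $\mu_j$. Define $Y(M)$ to have the same eigenvectors and eigenvalues $y_j=1/\max(1,\mu_j-\nu)$, where $\nu\ge0$ is least such that $\sum_j(1-y_j)\le k$.

**Lemma 1.** *Let $Y=Y(M)$.*

*(A) The matrix $Y$ attains $\Phi(M)$, and $\langle M-Y^{-1},Y'-Y\rangle\ge0$ for all $Y'\in\mathcal F$.*

*(B) For $x\neq0$ and $\delta>0$,*
$$\Phi\Big(M+\delta\frac{xx^\top}{x^\top Yx}\Big)\ge\Phi(M)+\ln(1+\delta).$$

*Proof.* **Part (A).** We have $M-Y^{-1}=\nu I-Z$, where $Z\succeq0$ has eigenvalues $\max(0,\nu+1-\mu_j)$ and $ZY=Z$. Hence
$$\langle M-Y^{-1},Y'-Y\rangle=\nu(\operatorname{tr}Y'-\operatorname{tr}Y)+\langle Z,I-Y'\rangle.$$
This is nonnegative, because either $\nu=0$ or the trace constraint is tight at $Y$. Convexity gives optimality.

**Part (B).** Put $W=Y^{-1}+\delta xx^\top/(x^\top Yx)$. By (A), the new objective at any $Y'\in\mathcal F$ is at least
$$\langle M,Y\rangle+\langle W,Y'\rangle-d-\ln\det Y'\ \ge\ \langle M,Y\rangle+\ln\det W.$$
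The inequality applies $s-1\ge\ln s$ to the eigenvalues of $WY'$. Finally, $\det W=(1+\delta)/\det Y$. ∎

### 2.2 Ascent on the Smoothed Dual

Fix $0<\delta\le1/2$. An *ascent step* takes any secant $x$ with $x^\top Yx>(1+\delta)^2\epsilon$, where $Y=Y(M)$, and adds $\delta xx^\top/(x^\top Yx)$ to $M$.

**Lemma 2.** *If $p_k^*\le\epsilon$, then at most $T=\lfloor 8k\delta^{-2}\ln(1/(\delta\epsilon))\rfloor$ ascent steps can be made starting from $M=0$.*

*Proof.* Let $P^*$ be an optimal projection and put $Y^*=I-(1-\delta\epsilon)P^*\in\mathcal F$. Every secant has $x^\top Y^*x\le(1+\delta)\epsilon$. So a step increases $\langle M,Y^*\rangle$ by at most $\delta/(1+\delta)$. Since $\Phi(0)=0$, after $n$ steps Lemma 1 gives
$$n\ln(1+\delta)\le\Phi(M)\le\frac{n\delta}{1+\delta}+k\ln\frac1{\delta\epsilon}.$$
Now use $\ln(1+\delta)-\delta/(1+\delta)\ge\delta^2/8$. ∎

### 2.3 Approximate Solution of the Primal Problem

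We turn $Y$ into a subspace by Gaussian sampling with oversampling, as in randomized range finding [10]. The analysis uses two facts from conic integral geometry. Let $C\subset\mathbb R^n$ be a closed convex cone that is not a subspace. Its intrinsic volumes $\pi_0,\dots,\pi_n$ are nonnegative, sum to one, and have the following properties.

- *Crofton formula* [2]. A uniformly random subspace of codimension $K$ meets $C\setminus\{0\}$ with probability $2(\pi_{K+1}+\pi_{K+3}+\cdots)$.
- *Steiner formula* [17]. Let $g$ be standard Gaussian and let $\Pi_Cg$ be its nearest point in $C$. Then $\|\Pi_Cg\|^2$ is a mixture of $\chi^2_j$ distributions with weights $\pi_j$.

**Lemma 3.** *Let $Y\in\mathcal F$ and $\Sigma=Y^{-1}-I$. Let $V$ be spanned by $k+t$ independent samples from $N(0,\Sigma)$. For every vector $x$ and every $\sigma>1$,*
$$\Pr\big[\operatorname{dist}(x,V)^2>\sigma\,x^\top Yx\big]\le2\sigma^{-t/2}.$$

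*Proof.* The component of $x$ in $\ker\Sigma$ contributes equally to $\operatorname{dist}(x,V)^2$ and $x^\top Yx$. We may therefore restrict to the range of $\Sigma$, of dimension $n$, and assume $x^\top Yx=1$. We may also assume $n>k+t$, since otherwise $V$ is almost surely the whole range.

Write $V$ as the column space of $\Sigma^{1/2}G$ with $G$ standard Gaussian. Then $L=\Sigma^{1/2}V^\perp=\ker G^\top$ is uniformly random of codimension $k+t$. In the event considered, some $y\in V^\perp$ has $(x^\top y)^2>\sigma\|y\|^2$. So some $w\in L$ has $w^\top Ew>0$, where
$$E=\Sigma^{-1/2}(xx^\top-\sigma I)\Sigma^{-1/2}.$$

Since $xx^\top\preceq Y^{-1}=I+\Sigma$, we have $E\preceq I$. Let $y_1\le\dots\le y_n<1$ be the eigenvalues of $Y$. The matrix $E$ is a rank-one perturbation of $-\sigma\Sigma^{-1}$. By interlacing, its $(j+1)$-th largest eigenvalue is at most $-\sigma y_j/(1-y_j)$. In an ordered eigenbasis of $E$, it follows that $w$ or $-w$ lies in the fixed cone
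$$C=\Big\{w:\ w_0\ge\Big(\sum_{j=1}^{n-1}\frac{\sigma y_j}{1-y_j}\,w_j^2\Big)^{1/2}\Big\}.$$

Below, $j$ runs from $1$ to $n-1$. Put $R=(\sigma^{-1}\sum_jy_j(1-y_j)g_j^2)^{1/2}$. For $w\in C$, Cauchy–Schwarz gives $\sum_jy_jg_jw_j\le Rw_0$. As $\|\Pi_Cg\|$ is the maximum of $g^\top w$ over $w\in C$ with $\|w\|\le1$, we get
$$\|\Pi_Cg\|^2\le(g_0+R)^2+\sum_j(1-y_j)^2g_j^2.$$

Let $\beta=(1-1/\sigma)/2$. Integrating over $g_0$ gives $\mathbb E_{g_0}e^{\beta(g_0+R)^2}=\sqrt\sigma\,e^{\beta\sigma R^2}$. Thus
$$\mathbb E\,e^{\beta\|\Pi_Cg\|^2}\le\sqrt\sigma\;\mathbb E\,e^{\beta\sum_j(1-y_j)g_j^2}=\sqrt\sigma\prod_j\big(1-2\beta(1-y_j)\big)^{-1/2}\le\sigma^{(k+1)/2}.$$
The last step uses $1-2\beta s\ge\sigma^{-s}$ for $s\in[0,1]$.

By the Steiner formula, the left side equals $\sum_{i=0}^n\pi_i\sigma^{i/2}$. Hence $\sum_{i>k+t}\pi_i\le\sigma^{-t/2}$, and the Crofton formula finishes the proof. ∎

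It remains to find secants for the ascent. Given vectors $a_h,b_h$ for $h\in[r]$, call a pair $(i,j)$

- *stretched* if $\|b_i-b_j\|>\|a_i-a_j\|$;
- *$c$-stretched* if $b_i\ne b_j$ and $\|b_i-b_j\|^2\ge c\|a_i-a_j\|^2$.

The search of Section 3 finds a stretched pair whenever a $c$-stretched pair exists.

---

**Algorithm 1 (Embedding).** Choose $\delta\le 1/2$ so that $c_0=c/(1+\delta)^5$ satisfies $c_0>1$ and $1/c_0\le1/c+\gamma/2$. Set $M=0$ and repeat the following $T+1$ times.

1. Compute $Y=Y(M)$.
2. Draw Gaussian JL matrices $G_1,G_2$ with $O(\log r)$ rows. Scale them so that, with probability $1-r^{-4}$, every difference $z=u_i-u_j$ satisfies
$$\|z\|^2\le\|G_1z\|^2\le(1+\delta)\|z\|^2,\qquad \frac{z^\top Yz}{1+\delta}\le\|G_2Y^{1/2}z\|^2\le z^\top Yz.$$
3. Run the search with ratio $c_0$ on $a_h=(1+\delta)\sqrt\epsilon\,G_1u_h$ and $b_h=G_2Y^{1/2}u_h$.
4. If it returns a pair, make the ascent step with that secant. Otherwise stop, and output the subspace of Lemma 3 with $t=\lceil6\ln r/\ln(1+\delta)\rceil$.

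If all $T+1$ rounds make a step, report that $p_k^*>\epsilon$.

---

**Theorem 1.** *Fix $c>1$ and $\gamma>0$. With probability $1-O(1/r)$, Algorithm 1 either correctly reports that $p_k^*>\epsilon$, or returns a subspace of dimension at most $k+O(\log r)$ and distortion at most $c\epsilon$. It runs in time $\tilde O(rdk+kr^{1+1/c+\gamma}+k^4)$.*

*Proof.* When the bounds in step 2 hold, every stretched pair has $\|b_i-b_j\|\in[\sqrt\epsilon,\Lambda]$. So Theorem 2 below applies with this interval. Since $T=O(r^2)$, all draws and searches succeed with probability $1-O(1/r)$.

The secant of a stretched pair has $x^\top Yx>(1+\delta)^2\epsilon$. Every step is therefore a valid ascent step, and a report is correct by Lemma 2.

If the search returns nothing, there is no $c_0$-stretched pair. Then every secant has $x^\top Yx\le(1+\delta)^4c_0\epsilon$. Apply Lemma 3 with $\sigma=1+\delta$ to each secant. The distortion exceeds $c\epsilon$ with probability at most $2\binom r2r^{-3}\le1/r$.

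For the running time, keep an orthonormal basis of the span of the secants found. The matrices $M$, $I-Y^{1/2}$ and $\Sigma$ are supported on this span, which has dimension $\tilde O(k)$. A round costs $\tilde O(dk)$ to update the basis and $\tilde O(k^3)$ to diagonalize $M$ in it. Forming $G_2Y^{1/2}$ and then all $a_h,b_h$ costs $\tilde O(dk+rd)$. The search costs $\tilde O(r^{1+1/c_0+\gamma/2})$. There are $\tilde O(k)$ rounds, and producing an orthonormal basis of the output costs $\tilde O(dk^2)$. ∎

The optimum need not be known. If $p_k^*>0$, decrease $\epsilon$ from $1$ by factors of $1+\delta$ until the first report, and keep the last output. Its distortion is at most $(1+\delta)c\,p_k^*$, and the extra factor can be absorbed into $c$. Likewise, for a prescribed $\epsilon$ one can search over $k$.

The next result applies a random projection to the residual, an idea used with PCA in ADAGIO [6].

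**Corollary 1.** *Fix $0<\gamma\le1$. Given $\epsilon\ge p_k^*$, with probability $1-O(1/r)$ one can find a linear map into $k+O(\log r)$ dimensions that satisfies (1), in time $\tilde O(rdk+kr^{1+\gamma}+k^4)$.*

*Proof.* Obtain a projection $P$ from Theorem 1 with parameters $c=2/\gamma$ and $\gamma/2$. Let $G$ be a JL matrix that preserves the squared length of every residual $(I-P)x$ within a factor $1\pm1/(2c)$. The map $Fx=(Px,\,G(I-P)x)$ has $|\|Fx\|^2-1|\le\epsilon/2$ on all secants. Divide it by $\sqrt{1+\epsilon/2}$. ∎

## 3 Search for a Stretched Pair

Fix $c>1$, and suppose that the $a_h$ and $b_h$ have dimension $O(\log r)$. Put
$$z_h=(\sqrt c\,a_h,\,b_h)\in\mathbb R^D,\qquad J(a,b)=(a,-b),\qquad \rho=\frac{c-1}{c+1},\qquad S=J-\rho I.$$
Write $S[z]=z^\top Sz$, and likewise $J[z]$. Write $\hat z=z/\|z\|$, with $\hat0=0$. Since $(1-\rho)c=1+\rho$, a pair $(h,l)$ is stretched exactly when $S[z_h-z_l]<0$.

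For the analysis, fix a $c$-stretched pair $(i,j)$ and put $\ell=\|z_i-z_j\|$. Then $J[z_i-z_j]\le0$. We suppose for now that we know $\ell_0$ with $\ell_0\le\ell<2\ell_0$.

The search has two constant parameters, $0<\eta\le\rho/20$ and $\theta\ge5$. From them define
$$\tau=e^{-(1-3\eta)^2\theta^2/2},\qquad \xi_0=(\theta+1)\sqrt{\frac2{1+\rho-3\eta}},\qquad N=\big\lceil7e^{(\xi_0+1)^2/2}\big\rceil,$$
$$H=\Big\lceil\frac{\ln r}{\ln(1/(8\tau))}\Big\rceil,\qquad H'=2\big\lceil3\eta^{-2}\ln(2D/\eta)\big\rceil.$$
Note that $8\tau<1$. Let $\mathcal L$ be the set of powers of two in $[\eta^2\ell_0/2,\ 2D\ell_0]$.

A *node* consists of sets $A,B\subseteq[r]$ and centers $m_A,m_B\in\mathbb R^D$. At a node we write
$$\Delta=m_A-m_B,\qquad f_h=z_h-m_A,\qquad v_l=z_l-m_B,\qquad s(l)=S[z_l-m_A]+2\eta\|v_l\|^2.$$

---

**Algorithm 2 (One trial).** Take a randomly shifted grid of side $4\sqrt D\,\ell_0$. Each nonempty cell is a root node, with $A=B$ its points and $m_A=m_B$ its center. Process every node of depth at most $H+H'$ with $A,B\ne\emptyset$ as follows.

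1. **Test.** Draw $l\in B$ uniformly. Compare $l$, and also the member of $B$ nearest to $m_B$, with all of $A$. Compare the member of $A$ nearest to $m_A$ with all of $B$. Return any stretched pair found.
2. Choose one of the following operations uniformly.
   - **Move.** Choose uniformly one of the two centers, one of the six directions $w=\pm\hat\Delta,\pm\hat v_l,\pm J\hat v_l$, and $\lambda\in\mathcal L$. Create one child by adding $\lambda w$ to that center.
   - **Trim.** Create one child by keeping only the $\lfloor2\tau|B|\rfloor$ members of $B$ with the smallest values of $s$.
   - **Filter.** Create $N$ children with the same centers. Each uses its own standard Gaussian $g$ and keeps
$$A_g=\{h\in A:\ g^\top\hat f_h\ge\theta\},\qquad B_g=\{l\in B:\ g^\top J\hat v_l\ge\theta\}.$$

---

Consider a node with $i\in A$ and $j\in B$, and abbreviate $f=f_i$ and $v=v_j$. Call $l\in B$ *aligned* if one of
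$$|\hat f^\top\hat v_l|,\qquad|\hat f^\top J\hat v_l|,\qquad|\hat v^\top\hat v_l|$$
exceeds $\eta$. Call the node *regular* if all of the following hold.

- (R1) Both $\|f\|$ and $\|v\|$ exceed $\eta\ell$.
- (R2) Fewer than $\tau|B|$ members of $B$ form a stretched pair with $i$.
- (R3) Both $|\hat f^\top\hat\Delta|$ and $|\hat v^\top\hat\Delta|$ are at most $\eta$, and fewer than $\tau|B|$ members of $B$ are aligned.
- (R4) At least $2\tau|B|$ members $l\in B$ have $s(l)\le s(j)$.

The next lemma is the source of the exponent $1/c$.

**Lemma 4.** *At a regular node, $\hat f^\top J\hat v\ge\rho-3\eta$.*

*Proof.* By (R2)–(R4), some unaligned $l\in B$ has $S[z_i-z_l]\ge0$ and $s(l)\le s(j)$. For every index $h$, expanding $z_i-z_h=f+(\Delta-v_h)$ gives
$$S[z_i-z_h]+2f^\top Sv_h-S[z_h-m_A]=S[f]+2f^\top S\Delta. \tag{2}$$
The right side does not depend on $h$. Because $l$ is unaligned,
$$|2f^\top Sv_l|\le4\eta\|f\|\|v_l\|\le2\eta(\|f\|^2+\|v_l\|^2).$$
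Because $s(l)\le s(j)$,
$$S[z_j-m_A]-S[z_l-m_A]\ge2\eta(\|v_l\|^2-\|v\|^2).$$
Put $Q=\|f\|^2+\|v\|^2$. Comparing (2) at $h=j$ and $h=l$ now gives
$$S[z_i-z_j]+2f^\top Sv\ge-2\eta Q.$$
Substitute $S=J-\rho I$ and use $J[z_i-z_j]\le0$. This yields
$$2f^\top Jv\ge\rho\big(Q+\|\Delta\|^2+2\Delta^\top(f-v)\big)-2\eta Q.$$
By (R3),
$$\|\Delta\|^2+2\Delta^\top(f-v)\ge\|\Delta\|^2-2\eta\|\Delta\|(\|f\|+\|v\|)\ge-2\eta^2Q.$$
Hence $2f^\top Jv\ge(\rho-3\eta)Q\ge2(\rho-3\eta)\|f\|\|v\|$. ∎

**Lemma 5.** *Suppose Filter is applied at a regular node. With probability at least $1/2$, some child has $i\in A_g$, $j\in B_g$ and $|B_g|\le8\tau|B|$.*

*Proof.* Let $e$ be the unit vector along $\hat f+J\hat v$. By Lemma 4, $\|\hat f+J\hat v\|\ge\sqrt2$ and
$$e^\top\hat f=e^\top J\hat v\ge\sqrt{(1+\rho-3\eta)/2}.$$
For one child, write $g=\xi e+g_\perp$ with $g_\perp\perp e$. The event $\xi\in[\xi_0,\xi_0+1]$ has probability at least $(2\pi)^{-1/2}\exp(-(\xi_0+1)^2/2)$. Condition on such a value of $\xi$, and note that $\xi\le2\theta$.

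We have $g_\perp^\top J\hat v=-g_\perp^\top\hat f$, and this number lies in $[-1,1]$ with probability at least $0.68$. In that case both $i$ and $j$ are kept, by the choice of $\xi_0$.

For unaligned $l$ we have $|\xi\,e^\top J\hat v_l|\le2\sqrt2\,\eta\theta\le3\eta\theta$. So $l$ is kept only if $g_\perp^\top J\hat v_l\ge(1-3\eta)\theta$, which has probability at most $\tau$. With (R3) this gives $\mathbb E|B_g|\le2\tau|B|$. By Markov's inequality, $|B_g|>8\tau|B|$ has probability at most $1/4$.

Since $(0.68-0.25)(2\pi)^{-1/2}>1/7$, each of the $N$ independent children succeeds with probability at least $1/N$. ∎

### 3.1 Success and Running Time Guarantees

**Theorem 2.** *Fix $c>1$ and $\gamma>0$. Given vectors $a_h,b_h$ of dimension $O(\log r)$ for $h\in[r]$, and numbers $0<\lambda_0\le\lambda_1$, a randomized algorithm runs in time $O(r^{1+1/c+\gamma}\log(2\lambda_1/\lambda_0))$ and returns a stretched pair or nothing. If some $c$-stretched pair has $\|b_i-b_j\|\in[\lambda_0,\lambda_1]$, it returns a pair with probability at least $1-r^{-4}$.*

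*Proof.* Since $\|b_i-b_j\|\le\ell\le\sqrt2\|b_i-b_j\|$, it suffices to try $O(\log(2\lambda_1/\lambda_0))$ values of $\ell_0$. Consider the correct one.

**Success of one trial.** The grid separates $z_i$ and $z_j$ with probability at most $\|z_i-z_j\|_1/(4\sqrt D\ell_0)\le1/2$. Otherwise some root contains both, and there $\|f\|,\|v\|\le2D\ell_0$. We follow a path from this root on which $i\in A$ and $j\in B$, and on which $\|f\|$, $\|v\|$ and $|B|$ never increase. At each node we use the first case that applies.

1. *(R1) fails.* Say $\|v\|\le\eta\ell$; the other case is symmetric. The member $l$ of $B$ nearest to $m_B$ has $\|z_l-z_j\|\le2\eta\ell$. As $\|S\|\le2$, we get $S[z_i-z_l]\le(-\rho+8\eta+8\eta^2)\ell^2<0$. So Test succeeds.
2. *(R2) fails.* Test succeeds with probability at least $\tau$.
3. *(R3) fails.* With probability at least $\tau$ over $l$, one of the six directions has $w^\top\hat f>\eta$ or $w^\top\hat v>\eta$. Say the former holds. The set $\mathcal L$ contains some $\lambda\in[\eta\|f\|/2,\ \eta\|f\|]$, and then $\|f-\lambda w\|^2\le(1-\frac34\eta^2)\|f\|^2$. So with probability at least $\kappa=\tau/(36|\mathcal L|)$, a Move multiplies $\|f\|$ or $\|v\|$ by at most $\exp(-\eta^2/3)$.
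4. *(R4) fails.* With probability $1/3$, Trim is chosen. It keeps $j$ and multiplies $|B|$ by at most $2\tau$.
5. *The node is regular.* By Lemma 5, with probability at least $1/6$ Filter is chosen and some child keeps $i,j$ and multiplies $|B|$ by at most $8\tau$. We follow the first such child.

Case 3 requires (R1), so the path makes at most $H'$ steps of that kind. Since $j\in B$, it makes at most $H$ steps in cases 4 and 5. If every step succeeds, it therefore reaches case 1 or 2 by depth $H+H'$. Each node uses fresh randomness, so the trial succeeds with probability at least
$$q=\tfrac12\,\tau\,6^{-H}\kappa^{H'}.$$

**Cost of one trial.** A node costs $O(ND(|A|+|B|))$. A point passes a filter with probability at most $\exp(-\theta^2/2)$, whatever the centers are. So the expected sum of $|A|+|B|$ over the nodes grows by a factor of at most $\Gamma=N\exp(-\theta^2/2)\ge7$ per level. The expected cost of a trial is $O(rD\,\Gamma^{H+H'})$.

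**Repetition.** Run $\lceil2/q\rceil$ trials, and abort at four times the bound on their expected total cost. This succeeds with probability at least $1-e^{-2}-1/4>1/2$. Repeat it $O(\log r)$ times.

As $H'$ and $|\mathcal L|$ are $O(\log\log r)$, we have $(\Gamma/\kappa)^{H'}=r^{o(1)}$. The time for each $\ell_0$ is thus $r^{1+\zeta+o(1)}$, where $\zeta=\ln(6\Gamma)/\ln(1/(8\tau))$. Finally,
$$\lim_{\eta\to0}\lim_{\theta\to\infty}\zeta=\lim_{\eta\to0}\frac{2/(1+\rho-3\eta)-1}{(1-3\eta)^2}=\frac{1-\rho}{1+\rho}=\frac1c.$$
Choose $\eta$ and then $\theta$ so that $\zeta\le1/c+\gamma/2$. ∎

### 3.2 Ratios Close to One

For small $c-1$, algorithms based on fast matrix multiplication do better. Alman, Chan and Williams [1] find a $(1+\omega)$-approximate closest red–blue pair among $r$ points of each color in $O(\log r)$ dimensions, in randomized time $r^{2-\Omega(\omega^{1/3}/\log(1/\omega))}$.

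**Proposition 1.** *For $c=1+\omega$ with $\omega>0$ fixed and small, the exponent $1+1/c+\gamma$ in Theorems 1 and 2 can be replaced by $2-\Omega(\omega^{1/3}/\log(1/\omega))$.*

*Proof.* By trying all scales, assume that the $c$-stretched pair has $\|b_i-b_j\|^2\in[1,2]$. Random Fourier features [18] give unit vectors $\phi(y)$ of dimension $O(\log r)$. By Hoeffding's inequality, with high probability they satisfy
$$\big|\phi(y)^\top\phi(y')-e^{-\|y-y'\|^2}\big|\le\omega/200$$
for all $y,y'$ among the $a_h$ and $b_h$.

Take red points $(\phi(a_h),\phi(b_h))/\sqrt2$ and blue points $(\phi(a_h),-\phi(b_h))/\sqrt2$. Up to an error of $\omega/200$, the inner product of red $h$ and blue $l$ is
$$\tfrac12\big(e^{-\|a_h-a_l\|^2}-e^{-\|b_h-b_l\|^2}\big).$$
The inner product is therefore at most $\omega/200$ for pairs that are not stretched, and at least $\omega/20$ for $(i,j)$. Hence every $(1+\omega/100)$-approximate closest red–blue pair is stretched. For Theorem 1, use this search with $\delta$ chosen so that $c_0=1+\omega/2$. ∎

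## 4 Lower Bounds

Let $\alpha\ge1$. Call an algorithm *$\alpha$-fast at ratio $c$* if, given $k$ and $\epsilon\ge p_k^*$, it meets these conditions.

- It runs in time $r^\alpha\operatorname{poly}(d,\Lambda,\log r,1/\epsilon,1/(c-1))$.
- It returns a basis of a subspace of dimension at most $K=\operatorname{poly}(k,\log r,1/(c-1))$.
- With probability at least $2/3$, the subspace has distortion at most $c\epsilon$.

We show that the output of such an algorithm reveals a hidden pair of points.

**Lemma 6.** *Let $u_h=(a_h,\sigma b_h)$, where $\sigma>0$ and the $b_h$ are unit vectors. Let $\dim V\le K$, and let $\Pi$ project onto the image of $V$ in the second block of coordinates. For $\beta>0$ put $U=\{h:\|\Pi b_h\|^2\ge\beta\}$.*

*(A) If $\operatorname{dist}(u_i-u_j,V)^2\le\sigma^2(\|b_i-b_j\|^2-4\beta)$, then $i\in U$ or $j\in U$.*

*(B) If $U'\subseteq U$ and $|b_h^\top b_l|\le\beta/(2K)$ for distinct $h,l\in U'$, then $|U'|\le2K/\beta$.*

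*Proof.* **Part (A).** The distance is at least $\sigma\|(I-\Pi)(b_i-b_j)\|$. So $\|\Pi(b_i-b_j)\|\ge2\sqrt\beta$, and the triangle inequality applies.

**Part (B).** The Gram matrix of these vectors has norm at most $1+|U'|\beta/(2K)$. Hence
$$\beta|U'|\le\operatorname{tr}\Big(\Pi\sum_{h\in U'}b_hb_h^\top\Big)\le K+\beta|U'|/2.\qquad∎$$

We reduce from two problems. In the *light bulb problem*, we are given $r$ uniformly random vectors in $\{\pm1\}^d$. They are independent except for one hidden pair, whose coordinates agree independently with probability $(1+\rho)/2$. Dubiner [8] finds this pair with exponent $2/(1+\rho)$, which is optimal for bucketing algorithms. Fast matrix multiplication gives an exponent of about $1.58$ for every fixed $\rho$ [14]. We know of no improvement on Dubiner's exponent for $\rho\ge1/3$, which corresponds below to $c\ge2$.

The second problem is closest pair. Karthik and Manurangsi [15] proved the following under the Strong Exponential Time Hypothesis (SETH), which we assume for randomized algorithms. For every $\alpha<2$ there is a constant $C$ such that a closest pair among $r$ points of $\{0,1\}^D$, with $D=(\log r)^C$, cannot be found in time $O(r^\alpha)$.

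**Theorem 3.**

*(A) Suppose an algorithm is $\alpha$-fast at a fixed ratio $c>1$. For every fixed $\rho$ with $(c-1)/(c+1)<\rho<1$, the light bulb problem can then be solved in time $r^\alpha\operatorname{polylog}r$, when $d$ is a sufficiently large power of $\log r$. In particular, $\alpha<1+1/c$ would improve on Dubiner's exponent.*

*(B) Under SETH, for no $\alpha<2$ is a single algorithm $\alpha$-fast at all ratios $c>1$.*

*Proof.* **Part (A).** Let $a_h$ consist of the first $k_0=\lceil\ln^2r\rceil$ coordinates of the $h$-th vector, normalized to unit length. Let $b_h$ consist of the remaining coordinates, normalized and multiplied by an independent random sign. With probability $1/2$ the hidden pair $(i,j)$ receives opposite signs. Assume that it does.

By Hoeffding's inequality, with high probability
$$a_i^\top a_j=\rho+o(1),\qquad b_i^\top b_j=-\rho+o(1),$$
and all other pairs have $a_h^\top a_l=o(1)$ and $|b_h^\top b_l|=O(\sqrt{\ln r/d})$.

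Choose a constant $\kappa>1$ with $c\kappa(1-\rho)<1+\rho$. Put $\sigma=1/\ln r$, $u_h=(a_h,\sigma b_h)$, $k=k_0+1$ and $\epsilon=\kappa\sigma^2$. After rescaling, $\Lambda=O(1)$. The subspace $\mathbb R^{k_0}\oplus\operatorname{span}(b_i-b_j)$ contains the hidden secant. It has distortion at most $(1+o(1))\sigma^2$ on all other secants, so $p_k^*\le\epsilon$.

A successful output $V$ satisfies
$$\operatorname{dist}(u_i-u_j,V)^2\le\sigma^2\big(2c\kappa(1-\rho)+o(1)\big),$$
whereas $\|b_i-b_j\|^2=2(1+\rho)+o(1)$. So Lemma 6(A) applies with a constant $\beta>0$. If $d$ is a large enough multiple of $K^2\ln r$, Lemma 6(B) gives $|U\setminus\{j\}|\le2K/\beta$. Computing $U$ and comparing its members with all the vectors finds the hidden pair in time $r\operatorname{polylog}r$. Repeating with fresh signs raises the success probability to $1-o(1)$.

**Part (B).** Let $a_1,\dots,a_r\in\{0,1\}^D$. Duplicates can be found by sorting, so assume there are none. By trying all values, assume that we know the least squared distance $s\in[1,D]$. Call the pairs attaining it *close*.

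Form $O(\log r)$ nested samples, each keeping every point of the previous one with probability $1/2$. With high probability the last is empty. If a sample has more than $\nu=\lceil8\ln r\rceil$ disjoint close pairs, the next has a close pair with probability at least $1-(3/4)^\nu\ge1-r^{-2}$. So with high probability some sample contains a close pair, and has a set $Z$ of at most $2\nu$ points meeting all its close pairs. We run the following on every sample and analyze this one.

Put $\beta=1/(100D)$ and
$$c=1+\beta,\qquad\sigma^2=\beta,\qquad k=D+2\nu,\qquad\epsilon=\frac{2(1+\beta)\sigma^2}{s+1}.$$
Let the $b_h$ be normalized random sign vectors. Polylogarithmic dimension suffices to have $|b_h^\top b_l|\le\beta/(2K)$ for all $h\ne l$, with high probability. Set $u_h=(a_h,\sigma b_h)$.

Consider the subspace $\mathbb R^D\oplus\operatorname{span}\{b_h:h\in Z\}$. A close pair has distortion at most $\sigma^2/s\le\epsilon$. Any other pair has squared residual at most $2(1+\beta)\sigma^2$ and squared length at least $s+1$. Thus $p_k^*\le\epsilon$.

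Note that $s/(s+1)\le1-50\beta$. For a close pair $(i,j)$, a successful output $V$ therefore satisfies
$$\frac{\operatorname{dist}(u_i-u_j,V)^2}{\sigma^2}\le2(1+\beta)^2\,\frac{s+4\beta}{s+1}\le2e^{-44\beta}\le2-44\beta\le\|b_i-b_j\|^2-4\beta.$$
By Lemma 6, the set $U$ has polylogarithmic size and contains $i$ or $j$. Comparing its members with all points finds a closest pair. The total time is $r^\alpha\operatorname{polylog}r$, contradicting [15]. ∎

## 5 Key Insights

1. **The secants are chosen adaptively.** Take the vertices of a regular simplex and project out the direction of one edge. That edge has distortion $1$, and every other edge has distortion at most $1/4$. So no proper subset of the secants controls all projections within a factor below $4$. Algorithm 1 puts weight on only $O(k\log(2/\epsilon))$ secants, but each depends on the current dual solution.

2. **The reflection uses both sides of the ratio.** A pair can be stretched because its $a$-vectors are close or because its $b$-vectors are far apart. Near neighbor search on the $a_h$ sees only the first effect. The form $J$ adds the two, and the instances in Theorem 3(A) make them equally strong.

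3. **Top eigenvectors of the dual do not suffice.** For the unit vectors $e_1,\dots,e_d$ and $k<d$, the dual optimum of [19] is $M=I/d$. Its top eigenvectors may be taken to be $e_1,\dots,e_k$. These have distortion $1$, while the optimum is $1-k/d$. For $k\ge2$ this ratio also exceeds the spectral bound stated in Theorem 1 of [19], which we do not use.

4. **Orthogonality is what costs time.** An orthogonal map never expands any vector, including vectors outside the sample. Corollary 1 gives up this guarantee and matches the optimum with exponent $1+\gamma$. Theorem 3(B) shows that, under SETH, an orthogonal map cannot match it with any exponent below $2$.

## 6 Conclusion

For every $c>1$, an orthogonal embedding within a factor $c$ of the optimal distortion can be computed with $O(\log r)$ extra dimensions and with subquadratic dependence on the number of points. The guarantee holds for every dataset. Our lower bounds are conditional, and the constants in the search are large, so we make no claim about practical speed. We leave open the best exponent for $c$ close to $1$, and whether the search can be made deterministic.
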